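# ESTIMATING A LARGE REGRESSION COEFFICIENT AMONG MANY SMALL ONES: DOMINATION OF LEAST SQUARES AND ADAPTIVE EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study estimation of one coefficient of a fixed-design linear model in which many other coefficients are comparable to their standard errors. Neither sparsity nor a gap between large and small coefficients is assumed. When the mean-square error is averaged over the signs of the other coefficients, least squares is inadmissible for a single coefficient exactly when the corresponding column of $(X'X)^{-1}$ has three or more nonzero entries. In well-conditioned designs with diffuse confounding, an explicit estimator beats least squares for all magnitudes of the other coefficients and asymptotically does as well as an oracle that drops the small ones. Our main result concerns small coefficients drawn from an unknown distribution. We construct an estimator that attains the minimax mean-square error of an oracle who knows this distribution, the error distribution, and the other large coefficients. The cost of not knowing them is controlled, for every design, by a matrix of polylogarithmic Frobenius norm. In a well-conditioned design, all but polylogarithmically many coefficients are therefore estimated efficiently. A common factor in the covariates makes this impossible.

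*Key words and phrases:* Adaptive estimation, admissibility, empirical Bayes, high-dimensional data, Pitman estimator.

## 1. Introduction

This paper concerns the linear model

$$Y=\sum_{j=1}^p x_j\beta_j+\varepsilon=X\beta+\varepsilon, \tag{1.1}$$

where $Y\in\mathbb R^n$ and the columns $x_j$ are fixed vectors of unit length. A coefficient of size 1 in (1.1) has size $n^{-1/2}$ in the usual scaling. Write $r_{jl}=x_j'x_l$. When $X$ has full column rank, write $V=(X'X)^{-1}$ and let $\hat\beta$ be the ordinary least squares (OLS) estimator.

Horowitz and Huang (2013) asked how to estimate a few large coefficients when there are many small, nonzero ones. They proposed finding the small coefficients by penalized least squares and dropping them. They concluded that each large coefficient is then estimated at least as precisely as by OLS, or by any regression that keeps some unimportant covariates. This rests on a gap between the two groups and on a generalized sparsity condition, which in our scaling is

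$$\sum_{j\ \mathrm{small}}|\beta_j|=o(1). \tag{1.2}$$

Condition (1.2) makes all the small coefficients *together* negligible relative to one standard error. In the survey data that motivate it, one expects only that *each* is no larger than about its own standard error. Dropping them then causes a bias of the same order as the standard error. Two questions remain. Can OLS be improved upon without risk of harm? And can the smallest possible mean-square error (MSE) be attained without knowing how the small coefficients are distributed?

If the other coefficients are chosen adversarially, the first answer is no, because OLS is admissible for a single coefficient. We remove only the adversary's ability to choose their signs. Section 3 shows that this produces a Stein effect for a scalar parameter. It also gives an estimator that secures the benefit of dropping the small coefficients and is never worse than OLS.

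Section 4 contains the main result, which answers the second question. The small coefficients are drawn from an unknown distribution, and the coefficient of interest is arbitrary. The small effects then form a non-Gaussian noise whose dependence is as complicated as the design. We show that the optimal MSE for known noise can nevertheless be attained, except in a few directions of $\mathbb R^n$. For example, suppose that $X'X$ is well conditioned and the number of large coefficients is fixed. Then one estimator comes within any given tolerance of the oracle's MSE for all but $O(\log^4 n)$ of the $p$ possible coefficients of interest. There is a version for $p>n$. For a randomly assigned treatment, no condition on the correlations among the covariates is needed.

Section 2 discusses earlier work, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Review of the Literature

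The procedure of Horowitz and Huang (2013) builds on Zou (2006) and Zhang and Huang (2008). Leeb and Pötscher (2008) showed that, without a gap, consistent selection has unbounded maximal risk. Armstrong, Kline, and Sun (2023) quantified the unavoidable cost of adapting between a short and a long regression. Belloni, Chernozhukov, and Hansen (2014) and Zhang and Zhang (2014) dispensed with the gap, but retained approximate sparsity. Li and Müller (2021) and Armstrong, Kolesár, and Kwon (2020) treated the worst case under a known bound on the nuisance coefficients.

The closest precedents for Section 3 are Brown (1990) and Spiess (2017). They improved on OLS for an intercept and for a randomly assigned treatment, respectively, by averaging over a random design. Our design is fixed, and the regressor of interest may be confounded. Our estimators adapt those of James and Stein (1961), with the weights of Berger (1976) and the truncation at an order statistic of Stein (1981). Adding noise to decorrelate OLS estimates appears in Li and Fithian (2021).

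Adaptive estimation originates with Stein (1956), Stone (1975), and Bickel (1982). With independent errors of unknown distribution, slopes can be estimated as well as if that distribution were known, although the intercept generally cannot. Theorem 3 is a counterpart for the dependent noise created by small coefficients. Loh et al. (2015) found that non-Gaussian models for this noise improve power in genetic association studies.

Empirical Bayes theory is well developed for orthogonal designs (Jiang and Zhang (2009)). For regression, Mukherjee, Sen, and Sen (2023) approximated the oracle posterior, on average over coordinates, under a mean-field condition. Fan et al. (2023) obtained a consistent estimator of the prior and a total regret of $o(p)$ under conditions on the design. Fan et al. (2026) and Han and Zhang (2026) gave further methods for estimating the prior. Lee and Deb (2026) treated parametric priors and designs with independent entries.

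A bound on total regret does not determine the precision of a large coefficient, which is not a typical draw from the prior. Theorem 3 concerns one coefficient of arbitrary size. It needs neither a mean-field condition nor identification of the prior. We know of no earlier efficiency theorem of this kind for general fixed designs.

## 3. Improving on Least Squares

The coefficient of interest in this section is $\beta_1$. We assume the following.

(A1) $X$ has full column rank $p\ge2$, and $\varepsilon\sim N(0,I_n)$.

For an estimator $\delta$, define

$$\bar R(\delta,\beta)=2^{-(p-1)}\sum_{s_2,\ldots,s_p=\pm1}E_{(\beta_1,s_2\beta_2,\ldots,s_p\beta_p)}(\delta-\beta_1)^2 .$$

The magnitudes of all coefficients remain arbitrary and unknown. OLS has constant risk $V_{11}$.

### 3.1. Admissibility

**Theorem 1.** *Let* (A1) *hold. Then $\hat\beta_1$ is admissible under $\bar R$ if and only if the first column of $V$ has at most two nonzero entries.*

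Thus, OLS can be improved upon as soon as $\hat\beta_1$ is correlated with two other OLS estimates.

### 3.2. An estimator with the oracle property

Write $r_l=r_{1l}$, and suppose that $r=(r_2,\ldots,r_p)\neq0$. Put

$$Q=V_{11}-1,\qquad \mu=\|r\|_\infty/\|r\|_2,\qquad m=\lfloor\mu^{-1/2}\rfloor .$$

Here $Q$ is the variance added by including the other covariates, and $\mu$ is small when the confounding is spread over many of them.

For a vector $w$, let $t(w)$ be the $(m+1)$th largest $|w_l|$, or zero if there is none. Let $\Psi(w)$ be obtained by clipping each entry of $w$ to $[-t(w),t(w)]$. With $\hat w=(r_l\hat\beta_l)_{l\ge2}$, define

$$\delta_W=\hat\beta_1+\frac{Q}{Q+\hat B}\sum_{l\ge2}\Psi(\hat w)_l,\qquad \hat B=\Big(\|\Psi(\hat w)\|_2^2-\sum_{l\ge2}r_l^2V_{ll}\Big)_+ . \tag{3.1}$$

The regression of $Y$ on $x_1$ alone gives $\hat\beta_1+\sum_l\hat w_l$. So (3.1) moves OLS toward that regression, while the clipping keeps the large coefficients in the model.

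**Theorem 2.** *Let* (A1) *hold, with the eigenvalues of $X'X$ in $[1/\kappa,\kappa]$. There is a constant $C$, depending only on $\kappa$, for which the following hold.*

(i) *For every $\beta\in\mathbb R^p$, with $B=\|\Psi((r_l\beta_l)_{l\ge2})\|_2^2$,*
$$\Big|V_{11}-\bar R(\delta_W,\beta)-\frac{Q^2}{Q+B}\Big|\le C\mu^{1/3}\frac{Q^2}{Q+B}.$$
*In particular, if $C\mu^{1/3}<1$, then $\bar R(\delta_W,\beta)<V_{11}$ for every $\beta$.*

(ii) *For every $\beta$ and every $S\subset\{2,\ldots,p\}$, with $B_S=\sum_{l\ge2,\,l\notin S}r_l^2\beta_l^2$,*
$$\bar R(\delta_W,\beta)\le1+\frac{QB_S}{Q+B_S}+\big(C\mu^{1/3}+|S|\mu^{1/2}\big)Q .$$

(iii) *Suppose instead that $\|r\|_\infty$ is bounded away from zero along a sequence of designs. Let $\delta$ be any estimator whose MSE at $\beta_2=\cdots=\beta_p=0$ is at most $1+o(1)$, uniformly in $\beta_1$. Then $\sup_\beta\bar R(\delta,\beta)\to\infty$.*

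An oracle who knows the coefficients in $S$ and drops the rest has risk $1+B_S$. Thus, if $\mu\to0$ and $|S|$ is fixed, $\delta_W$ is eventually better than OLS everywhere and asymptotically no worse than this oracle. Its risk is at most $1+o(1)$ as soon as *each* small coefficient is $o(1)$, which is far weaker than (1.2). No gap is required. When $Q$ is bounded away from zero, part (iii) shows that $\mu\to0$ is necessary for any estimator to have both properties.

## 4. Efficient Estimation

We now allow $p>n$ and non-Gaussian errors. Let $N=n+p\ge3$, and fix $a\ge1$. Let $\mathcal G$ be the class of mean-zero distributions with $P(|Z|>t)\le2\exp(-t^2/a^2)$ for all $t\ge0$.

(A2) $\varepsilon_i=e_i+\xi_i$, where $e_i\sim N(0,1)$, $\xi_i\sim F\in\mathcal G$, and all these variables are independent.

(A3) $\beta_l=\theta_l+\gamma_l$. The vector $\theta$ is nonrandom and has at most $k$ nonzero entries, each at most $N^a$ in absolute value. The $\gamma_l$ are independent draws from $G\in\mathcal G$ and are independent of $\varepsilon$.

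The quantities $F$, $G$, and $\theta$ are unknown and may change with $n$. In particular, the error variance is unknown. The nonzero $\theta_l$ need not be separated from zero, and $\sum_l|\gamma_l|$ may be of order $p$.

### 4.1. The efficiency bound and the estimator

Let $j$ index the coefficient of interest. We treat $\beta_j$ as an arbitrary constant and apply (A3) to the remaining coefficients. Thus $\theta$ describes the *other* large coefficients, and we take $\theta_j=0$. Write

$$Y=x_j\beta_j+W_j,\qquad P_j=I-x_jx_j',\qquad R_j(\delta)=\sup_{\beta_j}E(\delta-\beta_j)^2 .$$

An oracle who knows $(\theta,F,G)$ faces a location problem. In such a problem, if the noise has finite variance, the Pitman estimator is minimax among all estimators (Girshick and Savage (1951)). This estimator and its risk are

$$\delta_j^*=x_j'Y-E(x_j'W_j\mid P_jW_j),\qquad R_j^*=E\operatorname{Var}(x_j'W_j\mid P_jW_j), \tag{4.1}$$

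where $P_jW_j=P_jY$ is observed. So $R_j^*$ is a lower bound for every selection, penalization, or debiasing method, however it is tuned.

Our estimator uses a fixed prior $\Pi$ for $(\theta,F,G)$. Put $A=4a\sqrt{\log N}$ and $J=\lceil8A^2\rceil$. Under $\Pi$, the following are independent.

- Each of $F$ and $G$ has $J$ atoms. Their locations are independent and uniform on $[-A,A]$, and their weights are uniform on the simplex.
- Each $\theta_l$ is standard Cauchy with probability $1/(2p)$ and is zero otherwise.

Let $f$ be the resulting marginal density of $X(\theta+\gamma)+\varepsilon$.

Let $\tilde\beta_j$ be a pilot estimator that is equivariant, meaning that $\tilde\beta_j(Y+tx_j)=\tilde\beta_j(Y)+t$. For $K\ge1$, define

$$\delta_j=\frac{\int_{|t-\tilde\beta_j|\le K}t\,f(Y-tx_j)\,dt}{\int_{|t-\tilde\beta_j|\le K}f(Y-tx_j)\,dt}. \tag{4.2}$$

### 4.2. The main result

Define

$$h=\log^2N+k\log N,\qquad \Lambda_j=\sum_{l=1}^pr_{jl}^2,\qquad\Lambda=\max_j\Lambda_j,\qquad\omega^2=p^{-2}\sum_{j,l}r_{jl}^2 .$$

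The pilot enters the bound only through

$$U_j(K)=E\big[(\tilde\beta_j-\beta_j)^2\,1\{|\tilde\beta_j-\beta_j|>K/2\}\big].$$

**Theorem 3.** *Let* (A2) *and* (A3) *hold, and let $X$ be any matrix with unit columns. There are constants $C,c>0$ depending only on $a$, and a positive semidefinite matrix $M=M(X,\theta,F,G)$ with*

$$\|M\|_F\le Ch,$$

*such that for every $j$ with $\theta_j=0$, every equivariant pilot, and every $K\ge1$,*

$$0\le R_j(\delta_j)-R_j^*\le C\big\{U_j(K)+e^{-cK^2}+e^{5K^2}x_j'Mx_j\big\}. \tag{4.3}$$

*Moreover,*

$$\sum_{j=1}^p(x_j'Mx_j)^2\le C\Lambda h^2,\qquad \frac1p\sum_{j=1}^px_j'Mx_j\le C\omega h. \tag{4.4}$$

*Inequality* (4.3) *also holds, with the same $M$ and $f$, for the coefficient of any further unit vector $x_0$ added to* (1.1).

At most $C^2h^2/\eta^2$ of the $n$ eigenvalues of $M$ exceed $\eta$. Thus, when $k$ is fixed, the cost of not knowing $(\theta,F,G)$ is confined to a subspace of polylogarithmic dimension. This subspace plays the part of the intercept in Bickel's (1982) theorem.

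Suitable pilots exist under mild conditions.

**Corollary 1.** *Let* (A2) *and* (A3) *hold, and let $0<\eta<1$. Below, $C$ and $c$ depend only on $(a,\kappa)$, and $C_\eta$ depends also on $\eta$.*

(i) *Suppose that $X$ has full column rank and $\max_jV_{jj}\le\kappa$. Use OLS as the pilot. For a suitable $K=K(\eta,a,\kappa)$,*
$$R_j(\delta_j)\le R_j^*+\eta \tag{4.5}$$
*for all but $C\eta^{-C}\Lambda h^2$ indices $j$. If $\omega h\le1$ and $K^2=\max\{1,\tfrac1{10}\log(1/(\omega h))\}$, then*
$$\frac1p\sum_{j:\theta_j=0}\{R_j(\delta_j)-R_j^*\}\le C(\omega h)^c .$$

(ii) *Let $p$ be arbitrary. Suppose that $\|Xb\|_2^2\ge\|b\|_2^2/\kappa$ for every $b$ with at most $2k+1$ nonzero entries, and that $\Lambda E(\gamma_1^2+\gamma_1^4)\le\kappa$. With the pilot* (A.7) *and a suitable $K=K(\eta,a,\kappa)$,* (4.5) *holds for all but $C_\eta\Lambda(k+1)^3\log^4N$ indices.*

(iii) *Let $X$ be arbitrary, with $E\|X\beta+\varepsilon\|_2^4\le\kappa n^2$. Add a treatment $x_0$ whose entries equal $\pm n^{-1/2}$ according to independent coin tosses, and use the pilot $x_0'Y$. Then, averaging over $x_0$,*
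$$E\{R_0(\delta_0)-R_0^*\}\le C\big(K^{-2}+e^{5K^2}h/\sqrt n\big).$$

Because $R_j^*\ge1$, these are also bounds on relative excess risk.

In a well-conditioned design, $\Lambda$ is bounded. For independent Gaussian covariates with $p>n$ and $\log p=o(n)$, $\Lambda$ is of order $p/n$. Part (ii) then allows the small coefficients to explain a fixed share of the variance of $Y$.

Suppose that a fixed number of large coefficients occupy randomly chosen columns and that $\Lambda\log^4N=o(p)$. Applying (i) or (ii) to each, given the others, shows that all of them satisfy (4.5) with probability approaching one. Part (iii) gives efficiency for a single prespecified coefficient when $h=o(\sqrt n)$ and $K\to\infty$ slowly.

### 4.3. Necessity of the condition on the design

**Theorem 4.** *Let* (A1) *and* (A3) *hold, with $\theta=0$. For any estimator $\delta$ of $\beta_j$, the average of $R_j(\delta)-R_j^*$ over the two cases $\gamma=0$ and $G=N(0,1/p)$ is at least*
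$$\frac{(\Lambda_j-1)^2}{24\,p^2V_{jj}} .$$
*If $\max_jV_{jj}\le\kappa$, then in one of the two cases any estimators of $\beta_1,\ldots,\beta_p$ have average excess risk at least $(\omega^2-1/p)^2/(24\kappa)$.*

Thus, for designs with bounded $V_{jj}$ and $p\to\infty$, a typical coefficient can be estimated adaptively if $\omega h\to0$, and cannot be unless $\omega\to0$. For fixed $k$, the two conditions differ by a factor of order $\log^2N$. The obstruction is a factor common to many covariates, as in the simulation design of Horowitz and Huang (2013).

## 5. Two Examples

First, let the covariates be independent and Gaussian, with $p/n\to\lambda\in(0,1)$. Let all but a fixed number of coefficients have magnitude $\tau$. Then $\mu\to0$, $Q\to\lambda/(1-\lambda)$, and $B_S\to\lambda\tau^2$, where $S$ indexes the remaining coefficients. The limiting risks of OLS, of dropping the small coefficients, and of $\delta_W$ are

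$$\frac1{1-\lambda},\qquad1+\lambda\tau^2,\qquad1+\frac{\lambda\tau^2}{1+(1-\lambda)\tau^2}.$$

Take $\lambda=2/3$, roughly the ratio in the wage equation of Horowitz and Huang (2013). Take $\tau^2=3$, so that each small coefficient equals its OLS standard error. The three risks are 3, 3, and 2.

Second, let the errors be $N(0,1)$, and let the columns form mutually orthogonal pairs with correlation $\rho$ within each pair. Then (4.1) gives

$$R_j^*=1+\rho^2E\operatorname{Var}\big(\gamma_1\mid\sqrt{1-\rho^2}\,\gamma_1+Z\big),\qquad Z\sim N(0,1).$$

Let $\gamma_1=\pm\tau$ with equal probabilities. As $\tau$ grows, $R_j^*\to1$, whereas the risk of the best linear estimator tends to $1/(1-\rho^2)$. Efficient estimation can therefore improve on every fixed submodel, and on generalized least squares, by an arbitrarily large factor.

## 6. Conclusions

The benefit of dropping small coefficients does not require that they be jointly negligible or separated from the large ones. If their signs are unrelated to a diffuse pattern of confounding, it can be had with no risk of doing worse than OLS. If they are drawn from a common distribution, a typical large coefficient can be estimated as precisely as if that distribution were known.

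These results have limits. Section 3 assumes a known error variance and $p\le n$. The estimator (4.2) requires high-dimensional integration, and we make no claim that it can be computed in polynomial time. The exceptional indices in Corollary 1 depend on the unknown $(\theta,F,G)$. We do not know whether they can be eliminated when $F$ and $G$ are symmetric, $\theta=0$, and the design is well conditioned.

## Appendix: Proofs of Theorems

The constants $C$ and $c$ may change from line to line. For a random variable $Z$, write $\|Z\|_{L^q}=(E|Z|^q)^{1/q}$.

### A.1. Proof of Theorem 1

Let $v$ be the first column of $V$, and let $d$ be its number of nonzero entries. Note that $v_1>0$.

Suppose that $d\ge3$. Let $\lambda$ be the largest eigenvalue of $V$, and form $z$ by adding independent $N(0,\lambda I-V)$ noise to $\hat\beta$. Then $z\sim N(\beta,\lambda I)$ and $\operatorname{Cov}(z,\hat\beta_1)=v$. Put $t_l=z_l/v_l$ for those $l$ with $v_l\ne0$, and let $g=(d-2)\sum_lt_l/\|t\|_2^2$. By Stein's lemma,

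$$E(\hat\beta_1-\beta_1)g=E\sum_l\frac{\partial g}{\partial t_l}=(d-2)E\Big[\frac d{\|t\|_2^2}-\frac{2(\sum_lt_l)^2}{\|t\|_2^4}\Big].$$

After averaging over signs, the $t_l$ are independent, and all but $t_1$ are symmetric. Cross terms therefore vanish, and $E[(\sum_lt_l)^2/\|t\|_2^4]=E\|t\|_2^{-2}<\infty$. Hence

$$\bar R(\hat\beta_1-g,\beta)=V_{11}-(d-2)^2E\|t\|_2^{-2}<V_{11}.$$

Averaging $g$ over the added noise gives a nonrandomized estimator that is at least as good.

Now suppose that $d\le2$, and relabel so that $v$ is supported on $\{1,2\}$. We use the method of Blyth (1951) and Brown (1971). Set $\beta_l=0$ for $l\ge3$. For $T>1$, give $b=(\beta_1,\beta_2)$ the unnormalized prior density $u_T^2$, where

$$u_T(b)=\min\{1,(1-\log\|b\|_2/\log T)_+\},\qquad\int\|\nabla u_T\|_2^2=\frac{2\pi}{\log T}.$$

Let $p_b(y)$ be the likelihood, $m_T$ the marginal density, and $\delta_T$ the posterior mean of $\beta_1$. The derivative of $\log p_b$ along $v$ is $v'X'(y-X\beta)=\hat\beta_1-\beta_1$. Integration by parts gives

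$$(\hat\beta_1-\delta_T)m_T=-2\int p_b\,u_T\,v'\nabla u_T\,db .$$

By the Cauchy–Schwarz inequality, $\int(\hat\beta_1-\delta_T)^2m_T\le8\pi\|v\|_2^2/\log T$.

Let $\bar R(\delta,\cdot)\le V_{11}$ everywhere. The prior is symmetric in $\beta_2$, so the ordinary Bayes risk of $\delta$ is at most that of $\hat\beta_1$. Equivalently, $\int(\delta-\delta_T)^2m_T\le\int(\hat\beta_1-\delta_T)^2m_T$. It follows that $\int(\delta-\hat\beta_1)^2m_T\to0$ as $T\to\infty$. Since $m_T\ge\int_{\|b\|_2\le1}p_b\,db>0$, we have $\delta=\hat\beta_1$ almost everywhere. ∎

### A.2. Proof of Theorem 2

(i) Expectations include the random signs. For $l\ge2$, put

$$b_l=r_l/\|r\|_2,\qquad w_l=b_l\beta_l,\qquad u_l=b_l(\hat\beta_l-\beta_l),$$

and let $Z=\sum_lu_l$. The first normal equation gives $\hat\beta_1-\beta_1=x_1'\varepsilon-\|r\|_2Z$. Since $VX'x_1$ is the first coordinate vector, $x_1'\varepsilon$ is independent of $u$. Hence $q:=EZ^2=Q/\|r\|_2^2$, and $q\in[1/\kappa,\kappa]$.

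Let $\psi=\Psi(w)$ and $B_0=\|\psi\|_2^2=B/\|r\|_2^2$. Put

$$\hat B_0=\frac{\hat B}{\|r\|_2^2},\qquad\rho=\frac q{q+B_0},\qquad\hat\rho=\frac q{q+\hat B_0},\qquad T=\sum_l\Psi(w+u)_l .$$

Because $\Psi$ is positively homogeneous, $\delta_W-\beta_1=x_1'\varepsilon+\|r\|_2(\hat\rho T-Z)$. Therefore

$$V_{11}-\bar R(\delta_W,\beta)=\|r\|_2^2\{2E(Z\hat\rho T)-E(\hat\rho T)^2\}. \tag{A.1}$$

The variable $T_0=\sum_l\psi_l$ is a Rademacher sum with variance $B_0$, independent of $u$. We claim that

$$\hat\rho T=\rho(T_0+Z+\Delta),\qquad\|\Delta\|_{L^2}\le C\mu^{1/3}. \tag{A.2}$$

The vector $w-\Psi(w)$ is $w$ soft-thresholded at $t(w)$ and has at most $m$ nonzero entries. Also, $|t(w+u)-t(w)|\le\|u\|_\infty$. Consequently,

$$\Psi(w+u)=\psi+u+g,\qquad\|g\|_1\le4m\|u\|_\infty .$$

Now $E\|u\|_\infty^{12}\le C\sum_lb_l^{12}\le C\mu^{10}$. So $\|g\|_1$ has $L^{12}$ norm at most $C\mu^{1/3}$. The $L^{12}$ norm of $\|u\|_2$ is at most $C$.

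Next,

$$|\hat B_0-B_0|\le2|\psi'u|+\big|\|u\|_2^2-E\|u\|_2^2\big|+2(\sqrt{B_0}+\|u\|_2)\|g\|_2+\|g\|_2^2 .$$

Given the signs, $\psi'u$ is Gaussian with variance at most $\kappa\mu^2B_0$. The Gaussian quadratic form $\|u\|_2^2$ has variance at most $2\kappa^2\mu^2$. Moments of Gaussian polynomials of bounded degree are equivalent, so

$$\|\hat B_0-B_0\|_{L^6}\le C\mu^{1/3}(1+B_0)^{1/2}.$$

From $\sqrt{B_0}\le\|\Psi(w+u)\|_2+\|u+g\|_2$, we get $1+B_0\le C(q+\hat B_0)(1+\|u+g\|_2^2)$. This and Khintchine's inequality give

$$\|(q+\hat B_0)^{-1}\|_{L^6}\le\frac C{1+B_0},\qquad\|T\|_{L^6}\le C(1+B_0)^{1/2}.$$

Since $\Delta=\sum_lg_l+T(B_0-\hat B_0)/(q+\hat B_0)$, Hölder's inequality proves (A.2).

By (A.2), $E(Z\hat\rho T)=\rho q\{1+O(\mu^{1/3})\}$. Similarly,

$$E(\hat\rho T)^2=\rho^2(q+B_0)\{1+O(\mu^{1/3})\}=\rho q\{1+O(\mu^{1/3})\}.$$

Substitute these in (A.1), and note that $\|r\|_2^2\rho q=Q^2/(Q+B)$.

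(ii) By (i), $\bar R(\delta_W,\beta)\le1+Q-Q^2/(Q+B)+C\mu^{1/3}Q$. It suffices to show that

$$\frac{Q^2}{Q+B}\ge(1-|S|\mu^{1/2})\frac{Q^2}{Q+B_S}.$$

We may assume that $|S|\mu^{1/2}<1$, so that $|S|\le m$. Let $t$ be the clipping level of $(r_l\beta_l)_{l\ge2}$. If $t>0$, at least $m+1-|S|$ entries outside $S$ have magnitude at least $t$. In every case, therefore,

$$B\le B_S+|S|t^2\le\frac{m+1}{m+1-|S|}B_S\le\frac{B_S}{1-|S|\mu^{1/2}},$$

which gives the required inequality.

(iii) This follows the contiguity argument of Leeb and Pötscher (2008). Relabel so that $|r_2|\ge r_0>0$. Draw $\beta_1\sim N(0,s^2)$ with $s\to\infty$, and set the other coefficients to zero. The Bayes estimator is $s^2x_1'Y/(1+s^2)$, and its risk tends to 1. Hence $E(\delta-x_1'Y)^2\to0$.

Changing $\beta_2$ to $\pm t$, with $t$ fixed, produces a likelihood ratio with second moment $e^{t^2}$. So $\delta-x_1'Y\to0$ in probability there too, and $\delta-\beta_1=x_1'\varepsilon\pm r_2t+o_p(1)$. By Fatou's lemma, $\liminf\sup_\beta\bar R(\delta,\beta)\ge r_0^2t^2$ for every $t$. ∎

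### A.3. Proof of Theorem 3

Call a density on $\mathbb R^n$ a *Gaussian mixture* if it is the density of $Z+e$, where $e\sim N(0,I_n)$ is independent of $Z$. In the first two lemmas, $f_0$ and $f$ are any Gaussian mixtures, and $W=Z+e$ has density $f_0$ and finite moments of all orders. Put

$$L=\log(f_0/f),\qquad M=E\,\nabla L(W)\nabla L(W)' .$$

The trace of $M$ governs the derivative of relative entropy along the heat flow (see Verdú (2010)). We use a matrix form of that identity to obtain a bound that does not involve the dimension.

**Lemma A.1.** $\|M\|_F\le6\|L(W)\|_{L^2}+1$.

**Proof.** Assume that $M\neq0$. Put $H=M/\|M\|_F$ and $q(e)=e'He-\operatorname{tr}H$. Since $f_0\nabla L=\nabla f_0-e^L\nabla f$, integration by parts gives

$$\begin{aligned}\|M\|_F=\int f_0\,\nabla L'H\nabla L&=\int\nabla f_0'H\nabla L-\int\nabla f'H\nabla(e^L)\\&=-\int L\operatorname{tr}(H\nabla^2f_0)+\int e^L\operatorname{tr}(H\nabla^2f).\end{aligned} \tag{A.3}$$

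To justify this step, let $g$ be any Gaussian mixture. Then $|\log g(y)|$ grows at most quadratically. By Jensen's inequality,

$$E(\|e\|_2^2\mid Z+e=y)\le2\log E(e^{\|e\|_2^2/2}\mid Z+e=y)=-2\log\{(2\pi)^{n/2}g(y)\}.$$

Hence $\nabla g/g$ and $\nabla^2g/g$ grow polynomially. All integrands and boundary terms in (A.3) are thus bounded by $f_0$ times a polynomial.

For the standard normal density $\phi$, we have $\operatorname{tr}(H\nabla^2\phi)=q\phi$. The first term in the last line of (A.3) therefore equals $-E[L(W)q(e)]$. Since $Eq(e)^2=2$, it is at most $\sqrt2\|L(W)\|_{L^2}$.

The second term equals $E[e^{L(\bar W)}q(\bar e)]$, where $\bar W=\bar Z+\bar e$ has density $f$. The variable $e^{L(\bar W)}$ is a probability density with respect to the law of $(\bar Z,\bar e)$, and its relative entropy is $EL(W)$. The variational inequality for relative entropy gives

$$E[e^{L(\bar W)}q(\bar e)]\le4EL(W)+4\log Ee^{q(\bar e)/4}.$$

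The eigenvalues $\lambda_i$ of $H$ lie in $[0,1]$, and their squares sum to 1. So

$$\log Ee^{q(\bar e)/4}=\sum_i\Big\{-\frac{\lambda_i}4-\frac12\log\Big(1-\frac{\lambda_i}2\Big)\Big\}\le\frac18 .$$

Adding the two bounds completes the proof. ∎

The next lemma passes from a derivative at the observed point to the whole likelihood on an interval.

**Lemma A.2.** *Let $x$ be a unit vector, and let $\Omega$ be the oscillation of $u\mapsto L(W+ux)$ on $[-2K,2K]$. Then*
$$E\min(1,\Omega^2)\le2e^{-K^2/2}+16K^2e^{4K^2}x'Mx .$$

**Proof.** Let $S=x'\nabla\log f_0(W)=-E(x'e\mid W)$. Jensen's inequality gives $Ee^{tS}\le e^{t^2/2}$, so $P(|S|>K)\le2e^{-K^2/2}$.

The function $u\mapsto\log f_0(W+ux)+u^2/2$ is convex, being a log-Laplace transform. If $|S|\le K$ and $|u|\le2K$, it follows that

$$\frac{f_0(W+ux)}{f_0(W)}\ge e^{uS-u^2/2}\ge e^{-4K^2}.$$

By the Cauchy–Schwarz inequality,

$$\Omega^21\{|S|\le K\}\le4Ke^{4K^2}\int_{-2K}^{2K}\frac{f_0(W+ux)}{f_0(W)}\{x'\nabla L(W+ux)\}^2\,du .$$

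A change of variables shows that the integrand has expectation $x'Mx$ for every $u$. ∎

From now on, $f_0$ is the true density of $W=X(\theta+\gamma)+\varepsilon$, and $f$ is the density defined in Section 4.1. The next proof uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma A.3.** $\|L(W)\|_{L^2}\le Ch$.

**Proof.** Let $\phi_1$ be the $N(0,1)$ density and TV the total variation distance. Clipping $G$ to $[-A,A]$ gives a law $G_A$ with $\mathrm{TV}(G,G_A)\le2N^{-16}$. By Carathéodory's theorem, some $G^\circ$ with $J$ atoms in $[-A,A]$, allowing zero weights, has the same first $J-1$ moments as $G_A$. Expansion in Hermite polynomials and the bound $J\ge e^2A^2$ give

$$\int|G_A*\phi_1-G^\circ*\phi_1|\le\Big(\sum_{i\ge J}\frac{4A^{2i}}{i!}\Big)^{1/2}\le2\Big(\sum_{i\ge J}e^{-i}\Big)^{1/2}\le CN^{-16}.$$

Construct $F^\circ$ in the same way.

Put $\epsilon=N^{-13}$. Let $\mathcal B$ be the set of $(\theta',F',G')$ such that:

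- the atoms of $F'$ and $G'$ are within $\epsilon$ of the corresponding atoms of $F^\circ$ and $G^\circ$;
- the corresponding weight vectors differ by at most $2\epsilon$ in $\ell_1$ norm;
- $\theta'$ has the same support as $\theta$, and $\|\theta'-\theta\|_\infty\le\epsilon$.

Each set of permitted weights contains a copy of the simplex scaled by $\epsilon$. Hence

$$\Pi(\mathcal B)\ge\Big(\frac{\epsilon^2}{2A}\Big)^{2J}\cdot\frac12\Big(\frac{c\,\epsilon}{pN^{2a}}\Big)^k\ge e^{-Ch}.$$

Let $f_{\mathcal B}$ be the marginal density under $\Pi(\cdot\mid\mathcal B)$, and put $L_{\mathcal B}=\log(f_0/f_{\mathcal B})$. Then $L\le Ch+L_{\mathcal B}$.

Now $W=X\theta+\sum_{l=1}^Nv_l\zeta_l+e$, where the $v_l$ are unit vectors and the $\zeta_l$ are independent with law $F$ or $G$. Change the laws of the $\zeta_l$ one at a time. The component of $e$ along $v_l$ is standard normal and independent of the rest of $e$. Each change therefore costs at most $\mathrm{TV}(G*\phi_1,G'*\phi_1)$ or $\mathrm{TV}(F*\phi_1,F'*\phi_1)$, and both are at most $C\epsilon$ on $\mathcal B$. Changing $\theta$ to $\theta'$ costs at most $p\epsilon$. Thus $\mathrm{TV}(f_0,f_{\mathcal B})\le CN^{-12}$.

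Where $L_{\mathcal B}>1$, we have $f_0\le2(f_0-f_{\mathcal B})$. So $P\{L_{\mathcal B}(W)>1\}\le CN^{-12}$.

Every normal component of $f_{\mathcal B}$ is centered within $NA+1$ of $X\theta$, and $f_0\le(2\pi)^{-n/2}$. Hence

$$L_{\mathcal B}(W)\le\tfrac12(\|W-X\theta\|_2+NA+1)^2,$$

and the right side has $L^4$ norm at most $CN^2A^2$. By Hölder's inequality,

$$\|L_{\mathcal B}(W)_+\|_{L^2}\le1+CN^2A^2N^{-3}\le C .$$

This bounds the positive part of $L(W)$. For the negative part, $Ee^{-L(W)}=1$ gives $P\{L(W)<-t\}\le e^{-t}$. ∎

**Proof of Theorem 3.** Lemmas A.1 and A.3 give $\|M\|_F\le Ch$. The rest of the proof has four steps.

*Step 1: reduction to a common noise density.* Fix $j$ with $\theta_j=0$, and write $x=x_j$ and $P=P_j$. Let $\gamma_j$ be a draw from $G$ that is independent of the data. For an added regressor $x_0$, take $\gamma_0=0$. Then $W=W_j+x\gamma_j$ has density $f_0$, which does not depend on $j$. Moreover, $PW=PW_j=PY$.

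Put $D=\tilde\beta_j-\beta_j+\gamma_j$. By equivariance, $D=\tilde\beta_j(W)=x'W+\tilde\beta_j(PW)$. Since $E\gamma_j=0$, (4.1) becomes

$$\delta_j^*=\tilde\beta_j-E(D\mid PW).$$

Both $\delta_j$ and $\delta_j^*$ are equivariant. Their difference is thus a function of $PY$ and is orthogonal to $\delta_j^*-\beta_j$. Hence

$$R_j(\delta_j)-R_j^*=E(\delta_j-\delta_j^*)^2 . \tag{A.4}$$

*Step 2: restriction to the interval.* The conditional density of $D$ given $PW$, evaluated at $d$, is proportional to $f_0(Y-(\tilde\beta_j-d)x)$. Let $\delta_j^\circ$ be (4.2) with $f_0$ in place of $f$. Then $\delta_j^\circ=\tilde\beta_j-d_K$, where $d_K=E(D\mid PW,\ |D|\le K)$. Therefore

$$\delta_j^\circ-\delta_j^*=E[(D-d_K)1\{|D|>K\}\mid PW].$$

Since $|d_K|\le K$,

$$E(\delta_j^\circ-\delta_j^*)^2\le4E[D^21\{|D|>K\}]. \tag{A.5}$$

*Step 3: replacement of $f_0$ by $f$.* This multiplies the conditional density on $[-K,K]$ by $\exp\{-L(W+(d-D)x)\}$. If $|D|\le K$, the exponent oscillates by at most $\Omega$ over $|d|\le K$.

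Multiply the exponent by $s\in[0,1]$. The derivative of the resulting mean with respect to $s$ is the covariance of $d$ and the exponent, which is at most $K\Omega/2$ in absolute value. So $|\delta_j-\delta_j^\circ|\le K\Omega/2$ when $|D|\le K$. In every case, $|\delta_j-\delta_j^\circ|\le2K$. It follows that

$$E(\delta_j-\delta_j^\circ)^2\le4E[D^21\{|D|>K\}]+4K^2E\min(1,\Omega^2). \tag{A.6}$$

Also,

$$E[D^21\{|D|>K\}]\le4U_j(K)+4E[\gamma_j^21\{|\gamma_j|>K/2\}]\le4U_j(K)+Ce^{-cK^2}.$$

Combining (A.4)–(A.6) with Lemma A.2 proves (4.3).

*Step 4: summation over columns.* For any numbers $c_j$,

$$\sum_jc_j\,x_j'Mx_j\le\|M\|_F\Big\|\sum_jc_jx_jx_j'\Big\|_F=\|M\|_F\Big(\sum_{j,l}c_jc_lr_{jl}^2\Big)^{1/2}.$$

Taking $c_j=1/p$ gives the second bound in (4.4). For the first, take $c_j=x_j'Mx_j$ and use $\sum_{j,l}c_jc_lr_{jl}^2\le\Lambda\sum_jc_j^2$. ∎

### A.4. Proof of Corollary 1

(i) The OLS error is a linear combination of the $\varepsilon_i$ with squared weights summing to $V_{jj}$. It is therefore subgaussian, and $U_j(K)\le Ce^{-cK^2}$.

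Take $K^2$ to be a large multiple of $\log(2/\eta)$. By (4.3), inequality (4.5) can then fail only if $\theta_j\ne0$ or $x_j'Mx_j\ge c\eta^C$. The count follows from (4.4) and $k\le h$. The bound on the average follows by summing (4.3) with the stated $K$.

(ii) Let $(\check b,\check\theta)$ minimize $\|Y-x_jb-X\vartheta\|_2$ over $b\in\mathbb R$ and over $\vartheta$ having $\vartheta_j=0$ and at most $k$ nonzero entries. With ties broken by a fixed ordering of supports, $\check\theta$ depends only on $P_jY$. Put $t_0=\{(k+1)\log^{3/2}N\}^{-1}$, and define the equivariant pilot

$$\tilde\beta_j=x_j'Y-\sum_{l:\,|r_{jl}|\le t_0}r_{jl}\check\theta_l . \tag{A.7}$$

Let $\theta_j=0$ and $\zeta=\sum_{l\ne j}x_l\gamma_l+\varepsilon$. The error $\Delta$ of $(\check b,\check\theta)$ as an estimator of $(\beta_j,\theta)$ has at most $2k+1$ nonzero entries. By the definition of the minimizer,

$$\frac{\|\Delta\|_1^2}{\kappa(2k+1)}\le\|X\Delta\|_2^2\le2\|\Delta\|_1\|X'\zeta\|_\infty .$$

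We use Rosenthal's inequality in the following form (Johnson, Schechtman, and Zinn (1985)). For independent mean-zero $Z_i$ and $q\ge2$,

$$\Big\|\sum_iZ_i\Big\|_{L^q}\le Cq\Big\{\Big(\sum_iEZ_i^2\Big)^{1/2}+\Big(\sum_iE|Z_i|^q\Big)^{1/q}\Big\}.$$

Each $x_l'\zeta$ is a sum of at most $N$ independent, uniformly subgaussian terms. Their second and fourth moments have bounded sums. Taking $q=4$ gives $\|x_j'\zeta\|_{L^4}\le C$. Taking $q=4\log N$ shows that $\|X'\zeta\|_\infty$ has $L^4$ norm at most $C\log^{3/2}N$. Hence $E(t_0\|\Delta\|_1)^4\le C$.

Suppose that $|r_{jl}|\le t_0$ whenever $\theta_l\neq0$. This excludes at most $k\Lambda/t_0^2$ indices $j$. For the others,

$$|\tilde\beta_j-\beta_j|\le|x_j'\zeta|+t_0\|\Delta\|_1,$$

so $U_j(K)\le C/K^2$. Take $K^2$ to be a large multiple of $1/\eta$. By (4.3) and (4.4), at most $C_\eta\Lambda h^2$ further indices violate (4.5).

(iii) Let $W=X\beta+\varepsilon$. Averaging over $x_0$ gives $E(x_0'W)^4\le3E\|W\|_2^4/n^2\le3\kappa$, so $EU_0(K)\le C/K^2$. Also, $Ex_0'Mx_0=\operatorname{tr}M/n\le\|M\|_F/\sqrt n$. Now average (4.3). ∎

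### A.5. Proof of Theorem 4

Write $x=x_j$, $P=P_j$, and $H=p^{-1}\sum_{l\ne j}x_lx_l'$, so that $\operatorname{tr}H\le1$. In the two cases, $W_j$ is $N(0,I)$ and $N(0,I+H)$. Let $p_0$ and $p_1$ be the corresponding densities of $w=PW_j$. The conditional means of $x'W_j$ given $w$ are $0$ and $b'w$, where

$$b=(I+PHP)^{-1}PHx,\qquad\|b\|_2\ge\|PHx\|_2/2 .$$

The average of the two maximal risks of $\delta$ is at least the minimax risk under the equal mixture of the two noise laws. Apply (4.1) to that mixture and decompose the conditional variance. The result exceeds the average of the two values of $R_j^*$ by

$$\frac12\int\frac{p_0p_1}{p_0+p_1}(b'w)^2\,dw\ge\frac{\|b\|_2^2}6\ge\frac{\|PHx\|_2^2}{24}.$$

The first inequality holds because $p_0/p_1\le\det(I+PHP)^{1/2}\le e^{1/2}<2$.

Let $u$ be the $j$th column of $XV$. Then $u'x=1$, $u'x_l=0$ for $l\ne j$, and $\|u\|_2^2=V_{jj}$. So $0=u'Hx=x'Hx+u'PHx$, and

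$$\frac{\Lambda_j-1}p=x'Hx\le V_{jj}^{1/2}\|PHx\|_2 .$$

This proves the first assertion. The second follows from Jensen's inequality, since the average of $(\Lambda_j-1)/p$ over $j$ is $\omega^2-1/p$. ∎
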